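# Non-Separable Cost Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study colorings of vertex-weighted graphs in which each color class pays an arbitrary monotone function of the multiset of its weights. Our main result is that, on interval graphs, every such cost can be approximated within an absolute constant factor in quasi-polynomial time. The algorithm does not need to know the cost function: it produces one list of colorings that contains a good coloring for each function. No list of polynomial size has this property, and on perfect graphs no list of quasi-polynomial size has it. For perfect graphs we compute in polynomial time a single coloring that can be refined to an $O(\log n)$-approximation for every such cost, and show that no single coloring does asymptotically better. For monotone functions of the total weight of a class, with non-uniform weights, we give a polynomial-time 16-approximation on perfect graphs when the function is known.

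## 1 Introduction

Jobs with fixed start and end times must be divided among machines so that no machine receives two overlapping jobs. A schedule is then a coloring of an interval graph, and its cost is the sum of what the machines charge. Fukunaga, Halldórsson and Nagamochi [FHN] studied *separable* costs, where the charge depends only on the total weight of a color class. They found one coloring that approximates all monotone concave costs, within 4 on interval graphs and within 6 on perfect graphs. For uniform weights, they showed how to split its classes to approximate any monotone cost. They asked whether this last result extends to non-uniform weights, and whether non-separable costs can be approximated.

Total weight often says little about the charge. A machine may be priced by its largest job, or may have a few large compartments and many small ones. We keep only one assumption: the charge does not decrease when a job is added or is replaced by a heavier one. We call such costs *ordered*. We also allow $h$ job types, in which case replacement is within a type. With $h=1$ we get all monotone functions of the multiset of weights, and with $h=n$ all monotone set functions.

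Without conflicts, one handles such costs by rounding the weights and letting each job take the place of a heavier one. In an interval graph this fails, since the job may overlap the others on its new machine. We show that a different simplification is possible. At a constant loss, any schedule can be rebuilt from only $(h\log n)^{O(1)}$ of its own classes, each reused many times as a template.

**Our results.**

1. On interval graphs, every ordered cost can be approximated within a factor of 560 in deterministic time $2^{(h\log n)^{O(1)}}$, given a value oracle. This is quasi-polynomial for up to polylogarithmically many types. The algorithm computes a list of candidates without seeing the cost function (Theorem 2.1).
2. For $h=1$, every perfect graph has a single coloring, computable in polynomial time, that can be refined to an $O(\log n)$-approximation for any ordered cost (Theorem 3.1).
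3. Monotone separable costs with non-uniform weights can be approximated within 16 on perfect graphs in polynomial time, when the function is known (Theorem 4.1).
4. Already for $h=1$, there are unconditional limits on what can be prepared without knowing the cost (Section 5). The ratio in item 2 is optimal. The list in item 1 needs size $n^{\Omega(\log\log n)}$, and no quasi-polynomial list exists for perfect graphs. Item 3 cannot be obtained by refining one coloring, which loses $\Omega(\sqrt{\log n/\log\log n})$ even on interval graphs.

This answers both questions of [FHN]. We have not optimized the constants, and we do not know whether item 1 is possible in polynomial time for $h=1$.

**Some specific cost functions.** With one type, ordered costs include every monotone symmetric norm of the weights in a class, max-coloring, probabilistic coloring, and bin packing with conflicts under arbitrary monotone bin prices. They are closed under sums, maxima, minima and monotone transformations. With several types they include tactical fixed interval scheduling [KSV], where each kind of machine accepts only certain job types. Any limits on the number or weight of the jobs of each type may be added.

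**Related work.** The closest earlier work is by Eisenbrand, Kakimura, Rothvoß and Sanità [EKRS], whose set cover with ordered replacement is our problem on edgeless graphs. For one type they give a 2-approximation in time $n^{O(\log n)}$, and show that the covering LP has gap $\Theta(\log\log n)$. The prices in Section 3 adapt their pseudo sizes, and the geometrically growing layers in Section 5 come from their lower bounds.

With conflicts, the results we know concern particular families of costs. These include concave costs [FHN, CD], max-coloring [Non], bin packing [EL], and value-polymatroidal and related costs, mainly on co-interval graphs [GJQ, CM]. We know of no earlier constant factor for arbitrary symmetric norms on interval graphs in quasi-polynomial time. Lists serving many objectives are called portfolios by Gupta, Moondra and Singh [GMS].

Grouping nearly equal intervals is related to Nonner's clique clustering [Non] and to the quasi-polynomial scheme for unsplittable flow [BCES]. The shifting of weights is in the spirit of linear grouping [FL]. The main new step is Lemma 2.3, which lets grouped intervals exchange machines although every machine may have a different template.

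**Organization of the paper.** Section 2 proves the main theorem. Section 3 gives the single coloring for perfect graphs, Section 4 treats separable costs, and Section 5 contains the lower bounds.

### 1.1 Notation

Let $G=(V,E)$ have $n\ge2$ vertices, and let $\lambda=\lceil\lg(2n+1)\rceil$. We write $\omega(S)$ for the clique number of $G[S]$.

Sort each type from heaviest to lightest, breaking ties arbitrarily. Let $P_v$ consist of $v$ and the vertices preceding it in its type, and put $S[v]=|S\cap P_v|$. Write $A\preceq B$ if $A[v]\le B[v]$ for all $v$. A function $f:2^V\to[0,\infty]$ with $f(\emptyset)=0$ is *ordered* if $A\preceq B$ implies $f(A)\le f(B)$. It is *sub-additive* if $f(A\cup B)\le f(A)+f(B)$ for disjoint $A,B$.

The cost of a coloring is the sum of $f$ over its classes, and $OPT_f$ is the minimum cost. A *refinement* of a coloring is obtained by splitting classes. A coloring is *$\rho$-robust* for a family of functions if, for each $f$ in the family, it has a refinement of cost at most $\rho\cdot OPT_f$. For sub-additive $f$, refinement never helps.

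Maximum weight cliques and optimal colorings of perfect graphs can be computed in polynomial time [GLS].

## 2 Ordered Costs on Interval Graphs

For a coloring $C$ and a given $f$, let $N_C(\tau)$ be the number of classes of $C$ that cost more than $\tau$.

**Theorem 2.1.** *Given an interval graph with $h$ vertex types, a list of colorings with the following property can be computed deterministically in time $2^{O((h\log n)^{10})}$. For every ordered $f$ and every coloring $D$, some coloring $C$ in the list satisfies*
$$N_C(\tau)\le 560\,N_D(\tau)\qquad\text{for all real }\tau .$$
*In particular, the cheapest coloring in the list costs at most $560\cdot OPT_f$.*

The last assertion follows by integrating over $\tau\ge0$.

Throughout this section, $\Lambda=2h\lambda$, and the vertices are closed intervals with distinct endpoints $1,\dots,2n$. A *pattern* is a function $p:V\to\mathbb Z_{\ge0}$ that is nondecreasing along each type. For example, $J[\cdot]$ is a pattern for any set $J$. A set $B$ *fits* $(m,p)$, for a positive integer $m$, if
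$$\omega(B)\le m\qquad\text{and}\qquad B[v]\le m\,p(v)\ \text{ for all }v .$$

**Lemma 2.2.** *If $B$ fits $(m,p)$, then it can be colored in polynomial time with fewer than $2m$ colors so that every class $I$ has $I[v]\le p(v)$ for all $v$.*

*Proof.* Cut the vertices of each type in $B$, from heaviest to lightest, into runs of $m$. Color $B$ greedily in order of left endpoints, using distinct colors within each run. A vertex must avoid at most $m-1$ earlier neighbors and $m-1$ members of its run, so $2m-1$ colors suffice. A class has at most one vertex in each run. Hence $I[v]\le\lceil B[v]/m\rceil\le p(v)$. □

We shall move vertices into *slots*, each of which is a copy of a vertex. Suppose that for every $v\in A$, at least $A[v]$ slots are copies of vertices in $P_v$. Going from heaviest to lightest, we can then *place* the vertices of $A$ in distinct slots, each $v$ in a copy of a vertex of $P_v$. If $B$ is the set of vertices placed in $g$ copies of a set $J$, then
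$$B[v]\le g\,J[v]\qquad\text{for all }v. \tag{2.1}$$

The next lemma is the heart of the proof.

**Lemma 2.3.** *Let $\mathcal J$ be a family of $k$ disjoint independent sets with union $U$. Then $U$ can be partitioned into at most $9\Lambda^7$ sets $B_t$, such that $B_t$ fits $(m_t,J_t[\cdot])$ for some $J_t\in\mathcal J$, and $\sum_t m_t\le14k$.*

*Proof.* Let $q=8\Lambda^7$. If $k\le q$, take the members of $\mathcal J$ themselves, with $m_t=1$. Assume that $k>q$.

*Step 1: clusters.* The *center* of an interval is the unique integer in it that is divisible by the highest power of two. The intervals of $U$ with a given center $c$ form a *group*. A group is a clique, so it has at most $k$ members.

If $c$ is an odd multiple of $2^j$, its group lies inside $(c-2^j,c+2^j)$. For fixed $j$ these ranges are disjoint. Thus every point meets at most $\lambda$ groups.

Let $s=\lceil k/\Lambda^2\rceil$. Sort each group by left endpoints and cut it into *left runs* of $s$ intervals, the last possibly shorter. Define *right runs* in the same way by right endpoints. A *cluster* consists of the intervals of one type that share a left run and a right run. A group has at most $h\Lambda^4$ clusters, so every point meets at most $\Lambda^5$ clusters.

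The *hull* of $u\in U$ is the union of the intervals in its cluster. It is an interval. The *shadow* of $u$ is its hull minus $u$.

Suppose that a point $x$ left of the center of $u$ is in the shadow of $u$. Then the left run of $u$ has a left endpoint that is at most $x$ and another that is greater than $x$. Only one left run of the group can have this property. The right side is symmetric. Hence every point is in the shadows of at most $\lambda s\le k/\Lambda$ intervals.

*Step 2: hidden intervals.* Call $u\in J\in\mathcal J$ *hidden* if it is contained in the shadow of another interval of $J$. The hidden intervals through a point $x$ belong to different members of $\mathcal J$, and each of those members has an interval whose shadow contains $x$. Therefore the hidden intervals have clique number at most $k/\Lambda$.

The other intervals have the following property.

> (∗) For each $J\in\mathcal J$, every point $x$ is in the hulls of at most three non-hidden intervals of $J$.

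Indeed, at most one of these intervals contains $x$. If two of them were left of $x$, the nearer one would lie in the shadow of the farther one and would be hidden. The same holds to the right of $x$.

*Step 3: sampling.* For a non-hidden vertex $v$, let $A_v$ be the set of non-hidden vertices in its cluster. Call $v$ *early* if $A_v[v]\le k/\Lambda^6$, and *late* otherwise. A cluster has a single type, so it contains at most $k/\Lambda^6$ early vertices. By Step 1, the early vertices have clique number at most $k/\Lambda$.

Choose $J_1,\dots,J_q$ from $\mathcal J$ independently and uniformly. A member of $\mathcal J$ has at most one vertex in any cluster. So for late $v$, the number of samples meeting $A_v\cap P_v$ is binomial, with mean $qA_v[v]/k>8\Lambda$. By the Chernoff bound, it is below half its mean with probability at most $e^{-\Lambda}<1/n$. Fix samples for which this happens for no late $v$.

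Let $g=\lceil 2k/q\rceil$. For each $t$, create $g$ slots for every non-hidden vertex of $J_t$. For late $v$, the number of slots that are copies of vertices in $A_v\cap P_v$ is at least
$$g\cdot\frac{qA_v[v]}{2k}\ge A_v[v].$$
We can therefore place all late vertices, each in a slot *from its own cluster*.

Let $B_t$ be the set placed in the slots of $J_t$. Each of its intervals lies in the hull of its slot, so $\omega(B_t)\le3g$ by (∗). Together with (2.1), this shows that $B_t$ fits $(3g,J_t[\cdot])$. These $q$ sets contribute $3gq\le9k$ to $\sum_t m_t$.

*Step 4: the remainder.* Let $R$ be the set of hidden and early vertices. It may contain most of $U$, but $\omega(R)\le2k/\Lambda$.

In each type, call the first, second, fourth, eighth, … vertices of $U$ *checkpoints*. There are at most $h\lambda$ of them. The system
$$\sum_{J\in\mathcal J}y_J=k,\qquad \sum_{J\in\mathcal J}y_J\,J[c]=U[c]\ \text{ for every checkpoint }c,\qquad y\ge0$$
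is solved by the all-ones vector. It therefore has a basic solution $y$ with at most $h\lambda+1\le\Lambda$ nonzero entries.

For $v\in U$, let $c$ be the last checkpoint in $P_v$. Then
$$\sum_J\lceil2y_J\rceil\, J[v]\ \ge\ 2U[c]\ \ge\ U[v]\ \ge\ R[v].$$
So we can place $R$ in slots formed by $\lceil2y_J\rceil$ copies of each $J$, ignoring the edges of $G$. The set placed in the copies of $J$ fits $(\lceil2y_J\rceil+\omega(R),\,J[\cdot])$. There are at most $\Lambda$ such sets, and they contribute at most $2k+\Lambda+\Lambda\,\omega(R)\le5k$. □

A pattern is *dyadic* if each of its values is zero or a power of two not exceeding $n$. It takes at most $\lambda$ values and is specified by the positions in each type where it increases. Thus there are $2^{O(\Lambda^2)}$ dyadic patterns.

A *plan* is a sequence of at most $N=9\Lambda^8$ pairs $(m_t,p_t)$, where $1\le m_t\le28n$ and $p_t$ is dyadic. There are $2^{O(\Lambda^{10})}$ plans. A plan is *feasible* if $V$ can be partitioned into sets that fit its respective pairs.

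**Lemma 2.4.** *Given a feasible plan, we can find in time $2^{O(\Lambda^{10})}$ a partition of $V$ into sets $B_t$ that fit $(5m_t,p_t)$.*

*Proof.* By feasibility, the following linear program has a solution $x\ge0$:
$$
\begin{aligned}
\textstyle\sum_t x_{v,t}&=1 &&\text{for all } v,\\
\textstyle\sum_{v\ni z}x_{v,t}&\le m_t &&\text{for all } t \text{ and all left endpoints } z,\\
\textstyle\sum_{u\in P_v}x_{u,t}&\le m_t\,p_t(v) &&\text{for all } t \text{ and } v.
\end{aligned}
$$
The last two lines contain at most $2nN$ inequalities. Let $M=\lfloor\lg(2nN)\rfloor+1=O(\Lambda)$. Call $t$ *small* if $m_t<M$, and *large* otherwise. Let $X$ be the set of vertices with more than half of their $x$-value on small indices. Then $\omega(X)\le2NM=O(\Lambda^9)$.

Assign each $v\notin X$ independently to a large index $t$, with probability proportional to $x_{v,t}$. This probability is at most $2x_{v,t}$. Consider an inequality for a large index, with right side $b$, and let $Z$ be its left side under this assignment. If $b=0$, then $Z=0$. Otherwise $b\ge M$, and
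$$\mathbf E\big[2^{Z-4b}\big]\le(e^2/16)^b<2^{-M}.$$
These expectations sum to less than 1. We fix the choices one vertex at a time without increasing the conditional expectation of the sum [Rag]. This partitions $V\setminus X$ into sets that fit $(4m_t,p_t)$.

Since the plan is feasible, $X$ has a partition into sets $X_t$ that fit $(m_t,p_t)$, where now all indices may be used. We find one by dynamic programming from left to right. It is enough to check $X_t[v]\le m_tp_t(v)$ when $v$ is the last vertex of its type with a given value of $p_t$. There are at most $\Lambda$ such vertices for each $t$.

A state records the current values of these counts, and the indices assigned to the intervals of $X$ that contain the current point. This suffices to check all the constraints. The number of states per point is at most
$$(n+1)^{N\Lambda}\,N^{\omega(X)}=2^{O(\Lambda^{10})}.$$
Taking the union of the two partitions, index by index, proves the lemma. □

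The algorithm is as follows.

```
LIST(G)
  for each plan do
    run the algorithm of Lemma 2.4, skipping the plan if it fails
    color each B_t by Lemma 2.2, using new colors
    add the resulting coloring to the list
```

*Proof of Theorem 2.1.* The running time follows from the number of plans and Lemma 2.4.

Number the classes of $D$ from 1 in order of nonincreasing cost. Let *batch* $j\ge0$ consist of the classes numbered $2^j,\dots,2^{j+1}-1$. There are at most $\lambda$ batches. Apply Lemma 2.3 to each of them.

Replace each resulting pair $(m_t,J_t[\cdot])$ by $(2m_t,p_t)$, where $p_t$ rounds the positive values of $J_t[\cdot]$ down to powers of two. A set that fits the old pair also fits the new one. The new pairs thus form a feasible plan. Let $C$ be the coloring computed for it.

Index $t$ produces at most $20m_t$ classes of $C$. Each such class $I$ has $I[v]\le p_t(v)\le J_t[v]$ for all $v$, so $f(I)\le f(J_t)$. Hence a batch of $k$ classes produces at most $280k$ classes, none costing more than the most expensive class of the batch.

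Let $r=N_D(\tau)$. A class of $C$ that costs more than $\tau$ comes from a batch containing one of the first $r$ classes of $D$. These batches contain at most $2r$ classes in total. Thus $N_C(\tau)\le560r$. □

The theorem also covers objectives that do not simply add up the class costs.

**Corollary 2.5.** *Let $\Phi$ be a function of the multiset of class costs that is sub-additive under unions and does not decrease when an entry is added or increased. For every ordered $f$, the list of Theorem 2.1 contains a 560-approximation with respect to $\Phi$.*

*Proof.* Let $D$ be optimal for $\Phi$. Deal the classes of $C$ cyclically into 560 piles, in order of nonincreasing cost. By Theorem 2.1, no pile has more classes than $D$, and the $i$-th class of a pile costs at most as much as the $i$-th most expensive class of $D$. □

**Remark.** Let the jobs have weight vectors of fixed dimension $d$, with polynomially bounded nonnegative integer entries. Let a class pay $g$ of the sum of its vectors, where $g$ is monotone and $g(2x)\le c\,g(x)$. Rounding the positive entries up to powers of two leaves $O(\log n)^d$ types. We obtain a $560c$-approximation in quasi-polynomial time.

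## 3 One Coloring for Perfect Graphs

From here on there is a single type, unless stated otherwise.

**Theorem 3.1.** *Given a weighted perfect graph, we can compute in polynomial time a coloring that is $O(\log n)$-robust for all ordered costs. Given a value oracle for $f$, a suitable refinement can be found in polynomial time.*

The algorithm has one round for each power of two $k\le n$, in decreasing order. Let $W$ be the set of uncolored vertices, sorted by weight. At the start of round $k$, the set $W$ is divided into at most $\lambda+1$ consecutive *segments*, each of clique number less than $2k$. Initially $V$ is the only segment.

```
ROUND(k)
  Let W_0 be the longest prefix of W with no k-clique.
  for b = 1, 2, ... while W has unscanned vertices after W_0 do
    Start with W_b and S_b empty.
    Add the next vertices of W to W_b, one at a time.
      Whenever W_b contains a k-clique, move that clique to S_b.
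      Stop when 2^(b-1) cliques have been moved or W is exhausted.
  Color each intersection of a set S_b with an old segment
    optimally, using new colors.
  The new segments are W_0, W_1, ...
```

Any $k$-clique in $W_b$ contains the vertex just added, so none remains after a move. Also $b\le\lambda$. The invariant therefore holds for the next round, and no vertex is left after round $k=1$.

The sets $S_b$ and the old segments both occupy consecutive ranges of the order. They thus have at most $2\lambda$ nonempty intersections. By perfection, round $k$ creates at most $4\lambda k$ classes.

*Proof of Theorem 3.1.* Assume that $OPT_f$ is finite. Let $J_1,J_2,\dots$ be an optimal coloring, with costs $c_1\ge c_2\ge\cdots$ padded by zeros. Give $u\in J_j$ the *price* $\pi(u)=c_j/J_j[u]$. Then
$$\pi(V)\le(1+\ln n)\,OPT_f .$$

Suppose that $u\in J_j$ and no vertex of $I$ precedes $u$. Cut $I$ into consecutive pieces of size $J_j[u]$, the last possibly smaller. Each piece is $\preceq J_j$, so the pieces together cost at most
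$$|I|\,\pi(u)+c_j. \tag{3.1}$$

Fix a round $k$, and let $\kappa=\lceil k/2\rceil$. Call a vertex *cheap* if its optimal class has index at least $\kappa$. At least half of any $k$-clique is cheap.

If $S_1$ is nonempty, then $W_0$ together with the next vertex of $W$ contains a $k$-clique, and hence a cheap vertex. No vertex of $S_1$ precedes this cheap vertex. Splitting $S_1$ into singletons thus costs at most $k\,c_\kappa$.

For $b\ge2$, the set $S_{b-1}$ is a disjoint union of $k$-cliques. It precedes $S_b$, and $|S_b|\le2|S_{b-1}|$. Its cheap vertex $u$ of least price has $\pi(u)\le2\pi(S_{b-1})/|S_{b-1}|$. By (3.1), the classes in $S_b$ can be refined at total cost at most $4\pi(S_{b-1})$, plus $c_\kappa$ per class.

The sets $S_b$ are disjoint over all rounds. Also $k\,c_{k/2}\le4\sum_{k/4<j\le k/2}c_j$ for $k\ge4$, which gives $\sum_k k\,c_{\lceil k/2\rceil}\le4\,OPT_f$. The refinement therefore costs at most
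$$4\pi(V)+(4\lambda+1)\sum_k k\,c_{\lceil k/2\rceil}=O(\log n)\cdot OPT_f .$$
It only cuts classes into consecutive pieces, and the best refinement of this form is found by dynamic programming. □

## 4 Separable Costs with Non-Uniform Weights

**Theorem 4.1.** *Let $G$ be a perfect graph with positive integer weights. Let $f(I)=g(w(I))$, where $g$ is nondecreasing, takes nonnegative integer values, and is computable in polynomial time. Then a coloring of cost at most $16\cdot OPT_f$ can be found in polynomial time.*

*Proof.* Let $c_0=0$ and $c_t=2^{t-1}$ for $t\ge1$, up to the first value that is at least $f(V)$. By binary search, find the largest positive integer $b_t\le w(V)$ with $g(b_t)\le c_t$. Put $p_{v,t}=w_v/b_t$, or $\infty$ if there is no such integer. A nonempty set $I$ then has $f(I)\le c_t$ exactly when $\sum_{v\in I}p_{v,t}\le1$.

Use variables $x_{v,t}\ge0$ only where $p_{v,t}\le1$. Minimize $\sum_tc_ty_t$ subject to
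$$\sum_tx_{v,t}=1,\qquad\sum_vp_{v,t}\,x_{v,t}\le y_t,\qquad\sum_{v\in K}x_{v,t}\le y_t\ \text{ for all cliques }K .$$
The clique constraints can be separated in polynomial time. Rounding up the class costs of an optimal coloring shows that the optimum value $z$ is at most $2\,OPT_f$.

We round by filtering, as in [LV]. Let $\mu(v)$ be the least $t$ with $\sum_{i\le t}x_{v,i}\ge1/2$. Among the indices $t\le\mu(v)$ with $x_{v,t}>0$, assign $v$ to one that minimizes $c_tp_{v,t}$. This minimum is at most $2\sum_ic_i\,p_{v,i}\,x_{v,i}$.

Let $V_t$ be the set assigned to $t$. Each $v\in V_t$ has $\sum_{i\ge t}x_{v,i}\ge1/2$, so $\omega(V_t)\le2\sum_{i\ge t}y_i$. Color $V_t$ optimally, and split each class by Next Fit with sizes $p_{v,t}$. A class of total size $\sigma$ gives at most $1+2\sigma$ pieces. The total cost is at most
$$\sum_tc_t\Big(\omega(V_t)+2\sum_{v\in V_t}p_{v,t}\Big)\le4z+4z\le16\,OPT_f. \qquad\square$$

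## 5 Limitations on Robustness

Each construction below is given for infinitely many $n$. Its vertices form *layers* $X_1,X_2,\dots$ in order of decreasing weight, and $e_j$ denotes the last vertex of $X_j$.

**Theorem 5.1.** *There are perfect graphs on which every coloring has robustness $\Omega(\log n)$ for sub-additive ordered costs. There are interval graphs on which every coloring has robustness $\Omega(\log n/\log\log n)$ for these costs.*

*Proof.* Take $r\ge2$ layers with $|X_j|=2^jM$, and define the sub-additive ordered function
$$\varphi(I)=\max_j\big\lceil I[e_j]/2^{j+1}\big\rceil .$$
Both graphs will have an $M$-coloring whose classes each contain $2^j$ vertices of every $X_j$. Thus $OPT_\varphi\le M$.

Call a coloring *layered* if, for each $j$, at least half of $X_j$ lies in classes whose first vertex is in $X_j$. These classes have total $\varphi$-cost at least $M/4$ for each $j$. So a layered coloring has ratio at least $r/4$ for $\varphi$. It remains to treat the other colorings.

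For perfect graphs, let $M=r^2$. Divide $V$ into $M$ *columns*, each with $2^j$ vertices of $X_j$. Join two vertices if they differ in both layer and column. The complement is the line graph of a bipartite multigraph, so the graph is perfect. An independent set that meets two layers lies in one column. A coloring that is not layered therefore uses more than $M/2$ colors, while $r$ colors suffice. It has ratio at least $r/2$ for the number of colors. Here $r=\Omega(\log n)$.

For interval graphs, let $M=r^{2r}$. The graph is a disjoint union of cliques, with $X_j$ consisting of cliques of size $r^{2j}$. Numbering each layer clique by clique, and coloring modulo $M$, gives the required $M$-coloring. A class contains at most an $r^{-2j}$ fraction of $X_j$. So if a coloring is not layered, then for some $j\ge2$ more than $r^{2j}/2$ classes meet $X_1\cup\dots\cup X_{j-1}$. The function $\min(1,I[e_{j-1}])$ has optimum $r^{2j-2}$, and the ratio for it is at least $r^2/2$. Here $r=\Omega(\log n/\log\log n)$. □

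The next two results use an interval graph $F(m,\beta)$ with $m^2$ layers, where $|X_j|=\beta^j$. The layers are divided into $m$ consecutive *bands* of $m$ layers, and different bands occupy disjoint parts of the line. The intervals of a layer are pairwise disjoint. Each interval contains $\beta$ intervals of the next layer of its band, if there is such a layer.

Put $\mu_j(I)=|I\cap X_j|/\beta^j$. An interval of $X_j$ contains a $\beta^{-j}$ fraction of the last layer of its band. Hence, for independent $I$, the values $\mu_j(I)$ sum to at most 1 in each band, and
$$\sum_j\mu_j(I)\le m. \tag{5.1}$$

**Theorem 5.2.** *There are weighted interval graphs on which every coloring has robustness $\Omega(\sqrt{\log n/\log\log n})$ for monotone separable costs.*

*Proof.* The argument resembles the lower bound for universal set cover [JLNRS]. Take $F(m,m+1)$, with weights $2n-1,\dots,n$ in order. Let $S$ contain one layer index from each band, chosen independently and uniformly.

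For $v\in X_i$, let $u_v=\beta^{-j}$, where $j$ is the least index in $S$ with $j\ge i$. Let $u_v=0$ if there is no such index. Define $g(x)=0$ for $x<n$, $g(w_v)=u_v$, and $g(x)=1$ for $x\ge2n$. This function is monotone.

Use one class for all chosen layers, and singletons for the other vertices. This costs at most $1+m/(\beta-1)=2$.

Now fix any coloring. Every set of two or more vertices costs 1. So any refinement of a class $I$ costs at least $\min(1,\sum_{j\in S}\mu_j(I))$. The sum has independent terms in $[0,1]$ and mean $a_I=\frac1m\sum_j\mu_j(I)$, which is at most 1 by (5.1). Therefore
$$\mathbf E\min\Big(1,\sum_{j\in S}\mu_j(I)\Big)\ge1-e^{-a_I}\ge a_I/2 .$$
Since $\sum_Ia_I=m$, some $S$ forces cost at least $m/2$. Finally, $n\le2(m+1)^{m^2}$. □

**Theorem 5.3.** *Fix an integer $\rho\ge1$. Consider lists that contain a $\rho$-approximate coloring for every sub-additive ordered cost.*

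*(a) On some interval graphs, every such list has size $n^{\Omega(\log\log n)}$.*

*(b) On some perfect graphs, every such list has size larger than any quasi-polynomial in $n$.*

*Proof.* Given a family of vertex sets called *bins*, let $f(I)$ be the minimum of $\sum_Ja_J$ over nonnegative integers $a_J$, one for each bin, such that
$$I[v]\le\sum_Ja_J\,J[v]\qquad\text{for all }v. \tag{5.2}$$
This function is ordered and sub-additive.

(a) Take $F(m,4\rho+1)$, so that $n=2^{\Theta(m^2)}$. A *labeling* $\sigma$ gives the layers of each band the labels $1,\dots,m$ in some order. There are at least $(m/e)^{m^2}$ labelings. Let bin $b$ be the union of the layers labeled $b$. The bins form a coloring of cost $m$.

Fix a coloring $C$. We count the labelings for which it costs at most $\rho m$. If there is one, then $C$ has at most $\rho m$ classes. Let $A_I$ be the set of labels used by class $I$ in an optimal solution of (5.2). Since $\sum_I|A_I|\le\rho m$, there are $2^{O(m\log m)}$ possibilities for these sets. Fix one, and put
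$$z_j(b)=\sum_{I:\,b\in A_I}\mu_j(I)\in[0,1].$$
Call $(j,b)$ *good* if $z_j(b)\ge1/2$. By (5.1), $\sum_{j,b}z_j(b)\le\rho m^2$. So there are at most $2\rho m^2$ good pairs.

If $\sigma(j)\notin A_I$, then (5.2) at $e_j$ bounds $\mu_j(I)$ by the sum, over the bins used by $I$ with multiplicity, of $\sum_i\beta^{i-j}$, where $i<j$ ranges over the layers of the bin. Summed over $j$, one use of a bin contributes at most $m/(\beta-1)$. There are at most $\rho m$ uses in all. Hence
$$\sum_j\big(1-z_j(\sigma(j))\big)\le m^2/4 .$$
It follows that at least $m^2/2$ of the pairs $(j,\sigma(j))$ are good.

The labeling is determined by its good pairs and at most $m^2/2$ further labels. So $C$ serves at most $2^{O(m^2)}m^{m^2/2}$ labelings. The list therefore needs $m^{m^2/2}\,2^{-O(m^2)}=n^{\Omega(\log\log n)}$ colorings.

(b) For a large integer $\Delta$, let $r=40\rho\Delta$, $K=2^\Delta$ and $\beta=r+1$. Choose $K$ arrays of size $r\times r$, each filled with distinct indices from $\{1,\dots,r^3\}$. A *line* is a row or a column. We require that lines from different arrays share at most $\Delta$ indices. For random arrays, a given pair of lines violates this with probability at most $\binom r\Delta r^{-2\Delta}\le r^{-\Delta}$. There are at most $(2rK)^2$ pairs, so suitable arrays exist.

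Replace a cell with index $j$ by $\beta^j$ vertices of layer $X_j$, each of *mass* $\beta^{-j}$. Two vertices are nonadjacent exactly when they lie in a common line of one array. The complement is again the line graph of a bipartite multigraph, so the graph is perfect. Every independent set lies in one line.

A vector $s\in\{\text{rows},\text{columns}\}^K$ selects the rows or the columns of each array as bins. Its optimum is at most $Kr$.

Suppose that $I$ lies in a line that $s$ does not select. Every bin shares at most $\Delta$ indices with this line. Apply (5.2) at $e_j$ for each of the $r$ indices $j$ of the line, divide by $\beta^j$, and sum. The mass of $I$ is at most
$$\Big(\Delta+\frac r{\beta-1}\Big)f(I)\le2\Delta\,f(I).$$

Each array has mass $r^2$. In any coloring, at least half of this mass is in classes that lie in rows, or at least half is in classes that lie in columns. So if $s$ and $s'$ differ on an array, one of them pays at least $r^2/(4\Delta)=10\rho r$ for its classes. If they differ on at least $K/4$ arrays, the two costs sum to more than $2\rho Kr$. No coloring is then $\rho$-approximate for both.

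By the Gilbert–Varshamov bound, there are $2^{\Omega(K)}$ vectors that pairwise differ in at least $K/4$ positions. Since $\log n=O(\Delta^3\log\Delta)$, the number $K=2^\Delta$ exceeds every fixed power of $\log n$. □

**Remark.** The theorems above concern colorings chosen without knowing $f$. With several types, the running time in Theorem 2.1 is also constrained when $f$ is known. An edgeless graph with one vertex per type encodes set cover on $h$ elements, which is NP-hard to approximate within any constant [LY]. Under the Exponential Time Hypothesis, the exponent must therefore grow polynomially with $h$.

## 6 Conclusions

Several questions remain.

- With one type, can every ordered cost be approximated within a constant on interval graphs in polynomial time? By Theorem 5.3(a), such an algorithm must consult the cost function while it builds its candidates.
- Does Theorem 2.1 hold for chordal graphs? The proof of Lemma 2.3 relies on an interval having only two ends.
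- Can the ratio $O(\log n)$ be improved on perfect graphs when the cost function is known?
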